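# The Exact Asymptotic Cost of Randomized Search on Unimodal Different-Valued Pseudoboolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to minimize an implicitly given unimodal different-valued function of $n$ Boolean variables. For steepest descent from a random point, Antamoshkin and Semenkin bounded the expected number by $2^n-\Theta(n^2)$. We show that its worst-case value is $(1+o(1))2^{n-1}$. For arbitrary randomized algorithms, the work of Aldous and Zhang gives the optimal cost up to a constant factor. We determine it asymptotically: the least worst-case expected number of evaluations is $(1+o(1))\sqrt{n2^{n+1}}$. With a budget of $T$ evaluations, the least worst-case error probability is $\exp(-T^2/(n2^{n+1}))+o(1)$, uniformly in $T$. Both estimates are attained by local search.

**Key words:** unimodal pseudoboolean functions, local search, black-box complexity, random walks.

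## 1. Introduction

Antamoshkin and Semenkin (1998) analysed steepest descent from a uniformly random point of the Boolean cube. Their main estimate for general functions (Theorem 3 of that paper) says that, for $n\ge5$, the expected number of evaluations of a unimodal different-valued function is less than

$$2^n-(n^2+3n-2)/2+(2n^3+n^2-4n+3)/2^n. \tag{1}$$

Our aim is to replace (1) by asymptotically exact estimates, first for steepest descent and then for the best possible algorithm.

The second question goes back to Aldous (1983). He showed that descent from the best point of a random sample needs $O(\sqrt{n2^n})$ evaluations, and that every algorithm needs $2^{n/2-o(n)}$. His upper bound argument gives the leading term $2\sqrt{n2^n}$. Aaronson (2006) raised the lower bound to $\Omega(2^{n/2}/n^2)$, and Zhang (2009) raised it to $\Omega(\sqrt{n2^n})$. Droste, Jansen and Wegener (2006) studied the same problem as the black-box complexity of unimodal functions, and Llewellyn, Tovey and Trick (1989) treated deterministic algorithms. A recent review is given by Brânzei, Panageas and Paparas (2026). Zhang's theorem is the strongest earlier result known to us. It determines neither the leading constant nor the error probability attainable with a given budget.

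The problem under study is

$$f(X)\longrightarrow\min,\qquad X\in B_2^n=\{0,1\}^n,$$

where the real function $f$ is accessible only through its values and only evaluations are counted. For unimodal different-valued functions we prove the following, the lower bounds being for sufficiently large $n$.

- The worst-case expected cost of steepest descent lies between $(1-O(n^{-1/2}))2^{n-1}$ and $2^{n-1}+n$.
- The least worst-case expected cost of a randomized algorithm lies between $(1-2n^{-1/5})\sqrt{n2^{n+1}}$ and $\sqrt{n2^{n+1}}+n$.
- The least worst-case error probability with $T$ evaluations is $\exp(-T^2/(n2^{n+1}))+O(n^{-1/5})$.

The main contribution is the lower bound in the last two statements. The matching algorithm is that of Aldous with the familiar first-improvement rule.

Section 2 contains the definitions, the construction of hard functions and the lemmas about them. The algorithms and the four theorems are in Section 3. Section 4 discusses the scope of the results.

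## 2. Notions and Auxiliary Results

Put $N=2^n$. Two points are neighbouring if they differ in one coordinate. We write $O_1(X)$ for the set of neighbours of $X$, and $U(X)=O_1(X)\cup\{X\}$.

DEFINITION 1. A function $f$ is *unimodal* if exactly one point $X^*$ has a smaller value than all its neighbours. It is *different-valued* if, in addition, its values along each shortest path to $X^*$ are distinct. The class of these functions is denoted by $\mathcal U_n$.

REMARK 1. Every edge of the cube lies on a shortest path to $X^*$. Hence, for $f\in\mathcal U_n$, each $X\ne X^*$ has a strictly better neighbour. Every injective unimodal function belongs to $\mathcal U_n$.

DEFINITION 2. A *walk* is a sequence $X^0,X^1,\dots$ in which consecutive points are neighbouring. For a walk with $X^0=0$, put

$$f_t(X)=\begin{cases}-\max\{s\le t: X^s=X\}, & X\in\{X^0,\dots,X^t\},\\[2pt] \sum_{j=1}^n2^{j-1}x_j, & \text{otherwise.}\end{cases}$$

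Functions of this type were used by Aaronson (2006) and by Droste, Jansen and Wegener (2006).

**Lemma 1.** *The function $f_t$ is injective and unimodal, with minimum point $X^t$. For $s<t$, the functions $f_s$ and $f_t$ differ only on $\{X^{s+1},\dots,X^t\}$, which is the set where $f_t<-s$.*

*Proof.* The values on the walk are distinct and nonpositive, and the other values are distinct and positive. A point off the walk is improved by changing any of its ones to zero. A point last visited at time $s<t$ has the better neighbour $X^{s+1}$. The last assertion follows from the definition. ∎

In the rest of this section $n$ is sufficiently large. The threshold and all constants in $O(\cdot)$ are absolute.

A path is *induced* if only its consecutive points are neighbouring. The next lemma is used only for steepest descent. Its proof uses the known method of joining layers in Gray code order (Evdokimov, 2014; Taylor, 2026). The colouring in it is a simple substitute for that of Glagolev and Evdokimov (1970).

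**Lemma 2.** *There is an induced path $X^0,\dots,X^l$ in $B_2^n$ with $|\bigcup_iU(X^i)|\ge(1-O(n^{-1/2}))N$.*

*Proof.* Let $q=\lfloor\frac12\log_2(n/2)\rfloor\ge8$ and $m=n-2q\ge4^q$. Write points as $(z,y,v)\in B_2^m\times B_2^q\times B_2^q$, with addition modulo 2.

Let $z_0,\dots,z_{2^m-1}$ be the reflected Gray path. Its edges alternate between direction 1 and higher directions. An edge of direction 1 has the form $(*,w)$, and an edge of direction $i\ge2$ has the form $(0^{i-2},1,*,w)$. Say that two of these edges conflict if they have equal or neighbouring ends.

Conflicting edges of the same direction have suffixes $w$ of different parity. An edge of direction $i\ge2$ conflicts with at most two edges of higher direction, because each of those must contain one of the two points $(0^{i-1},*,w)$. Proceeding by decreasing direction, give each edge of direction at least 2 a label from $\{1,2,3\}$ that differs from the labels of these edges. Colour it by its label and the parity of $w$. Colour the edges of direction 1 with two further colours, according to the parity of $w$. Conflicting edges now have different colours from $\{1,\dots,8\}$.

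Call the unit vectors $e_1,\dots,e_8\in B_2^q$ *ports*. Two distinct ports $e_i,e_j$ can be joined by an induced path that contains no other port and passes through any prescribed non-port $v$. Indeed, let $w$ be $v$ with coordinates $i,j$ set to zero. Go from $e_i$ to $e_i+w$ by a shortest path. Continue to $e_j+w$, through $w$ if $v=w$ and through $w+e_i+e_j$ otherwise. Then go to $e_j$ by a shortest path.

Choose a linear map $(\chi,\psi):B_2^m\to B_2^q\times B_2^q$ that sends the set of unit vectors onto the set of pairs $(y,v)$ with $y\ne0$. For $1\le t\le2^m-2$, let $i$ and $j$ be the colours of the Gray edges entering and leaving $z_t$. In the layer $z=z_t$ take the following path:

1. Start at $(z_t,\chi(z_{t-1}),e_i)$ and change $y$ to $\chi(z_t)$ along a shortest path.
2. Change $v$ from $e_i$ to $e_j$ along a path as above, passing through $\psi(z_t)$ unless that point is a port.

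Each of these paths is induced, and they join consecutively into one path. Suppose that this path contains $(z,y,v)$ and $(z',y,v)$ with $z,z'$ neighbouring. Since $\chi(z)\ne\chi(z')$, the point $v$ is a port, say $e_j$. Then both $z$ and $z'$ lie on Gray edges of colour $j$, and by the colouring these are the same edge. In the earlier of the two layers only the last point has $v=e_j$. So the two points are consecutive, and the whole path is induced.

Finally, let $y\ne\chi(z)$, let $v$ be a non-port, and let $z$ be a neighbour of neither end of the Gray path. Some neighbour $z'$ of $z$ has $(\chi(z'),\psi(z'))=(y,v)$, so $(z',y,v)$ lies on the path. The excluded points $(z,y,v)$ form a fraction at most $9\cdot2^{-q}+2m2^{-m}=O(n^{-1/2})$. ∎

We now prepare the lower bounds for arbitrary algorithms. Fix

$$\varepsilon=n^{-1/5},\quad \delta=N^{-1/5},\quad \tau=2\lceil n\ln n\rceil,\quad L_0=\lceil\sqrt N\rceil,\quad L=nL_0,\quad M=\tau L,$$

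and put $g(d)=\min\{d,2\tau\}$. The *simple random walk* inverts a uniformly chosen coordinate at each step. Let $P^d(X,Y)$ be its $d$-step transition probability, and let $p_d=\max_{X\ne Y}P^d(X,Y)$.

**Lemma 3.** *For $d\ge\tau$ and all $X,Y$ we have $P^d(X,Y)\le2(1+1/n)/N$. Moreover,*

$$\sum_{d=2}^Mp_d\,e^{\varepsilon g(d)}=O(n^{-2}). \tag{2}$$

*Proof.* The characters of the cube are eigenfunctions of the walk, and the eigenvalue $1-2j/n$ has multiplicity $\binom nj$. Therefore

$$P^d(X,Y)\le\beta_d:=\frac1N\sum_{j=0}^n\binom nj\Big|1-\frac{2j}n\Big|^d\le\frac2N\big(1+e^{-2d/n}\big)^n. \tag{3}$$

For $d\ge\tau$ we have $e^{-2d/n}\le n^{-4}$, which gives the first assertion.

Direct counting gives $p_2=2/n^2$ and $p_3\le3/n^2$. Next, $\beta_d=\mathbf E|S/n|^d$, where $S$ is a sum of $n$ independent random signs, and $\mathbf ES^{2m}\le(2m-1)!!\,n^m\le(mn)^m$. For $4\le d\le n$ and $m=\lfloor d/2\rfloor$ it follows that

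$$p_d\le\beta_{2m}\le(m/n)^m\le4m^22^{-m}n^{-2}.$$

Since $\varepsilon\to0$, the terms with $d\le n$ contribute $O(n^{-2})$ to (2). For $d>n$, inequality (3) gives $p_d\le2\cdot0.57^n$. These terms contribute at most $2M\,0.57^ne^{2\varepsilon\tau}=(0.57\sqrt2)^ne^{o(n)}$, which is exponentially small. ∎

DEFINITION 3. A point $X$ is *safe* for a set $A$ if the simple random walk from $X$ visits $A$ at one of the times $1,\dots,\tau$ with probability at most $\delta$.

**Lemma 4.** *Let $|A|\le N^{0.55}$. From any initial point, the simple random walk is at a point unsafe for $A$ after $\tau$ steps with probability at most $\delta$.*

*Proof.* By symmetry, $\sum_X\sum_{Y\in A}P^d(X,Y)=|A|$ for each $d$. Hence at most $\tau|A|/\delta$ points are unsafe. By Lemma 3 the probability in question is at most $3\tau|A|/(\delta N)\le3\tau N^{-1/4}\le\delta$. ∎

For a walk $X^0=0,X^1,\dots,X^M$ define the *blocks* $W_1,\dots,W_L$ and the sets $F_b$ by

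$$W_b=\{X^s:(b-1)\tau<s\le b\tau\},\qquad F_b=\bigcup_{s=0}^{b\tau}U(X^s),\qquad F_{-1}=\emptyset.$$

Let $\mathcal H_b$ denote the history $(X^0,\dots,X^{b\tau})$.

DEFINITION 4. The *avoiding walk* is generated block by block. Given $\mathcal H_{b-1}$, its next $\tau$ steps are those of the simple random walk conditioned on the event

$$W_b\cap F_{b-2}=\emptyset\quad\text{and}\quad X^{b\tau}\text{ is safe for }F_{b-1}. \tag{4}$$

Unless otherwise stated, probabilities in the rest of this section refer to the avoiding walk.

**Lemma 5.** *At every stage, the event (4) has probability at least $1-2\delta$ before conditioning. In particular, the avoiding walk is well defined. If $b\le L-2$ and the set $K$ is determined by $\mathcal H_b$, then*

$$\Pr\{W_{b+2}\cap K\ne\emptyset\mid\mathcal H_b\}\le(1+2/n)\,\tau|K|/N. \tag{5}$$

*Proof.* By induction $X^{(b-1)\tau}$ is safe for $F_{b-2}$, the case $b=1$ being trivial. So the first condition in (4) fails with probability at most $\delta$. The same holds for the second by Lemma 4, because $|F_{b-1}|\le(n+1)(M+1)\le N^{0.55}$.

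Thus conditioning multiplies the probability of each continuation by at most $(1-2\delta)^{-1}$ per block. By parity, a given point can be visited at only $\tau/2$ of the times of block $b+2$. All these times exceed $b\tau$ by more than $\tau$. Lemma 3 therefore bounds the left side of (5) by $(1-2\delta)^{-2}(1+1/n)\tau|K|/N$. ∎

Until the end of this section fix a deterministic search algorithm. We omit its repeated evaluations. If it ceases to evaluate new points, we let it go through the remaining ones in a fixed order. On $f_t$ it then produces an ordering $Q_t$ of the whole cube, which is determined by $X^0,\dots,X^t$.

DEFINITION 5. An entry of $Q_t$ is *local* if it is a neighbour of an earlier entry with nonpositive value. Otherwise it is *remote*. An entry is a *record with time $s\ge0$* if its value is $-s$ and all earlier entries have greater values. For an initial segment $R$ of $Q_t$, let $u(R)$ be the number of its local entries.

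The next lemma says that, apart from long jumps, progress along the walk costs about $n/2$ local evaluations per step.

**Lemma 6.** *There is an event $G$ with $\Pr G\ge1-\exp(-N^{1/3})$ on which the following holds. For every $t\le M$ and every initial segment $R$ of $Q_t$, with record times $s_0<\dots<s_l$,*

$$\sum_{i=1}^lg(s_i-s_{i-1})\le\frac2n\big(u(R)+\varepsilon|R|\big)+N^{3/8}. \tag{6}$$

*Proof.* Let $0\le s<s'\le M$. Suppose that $X^{s'}$ stands $m\ge1$ places after $X^s$ in $Q_s$, and that $u$ of the $m$ entries following $X^s$ are local. Then put

$$w(s,s')=\exp\Big(\varepsilon g(s'-s)-\frac{2\varepsilon}n(u+\varepsilon m)\Big).$$

If $X^{s'}$ does not stand after $X^s$ in $Q_s$, put $w(s,s')=0$.

First let the walk be the simple random walk. Condition on $X^0,\dots,X^s$, which fixes $Q_s$. All neighbours of $X^s$ that follow it in $Q_s$ are local, so the $i$th of them has $m\ge u\ge i$. With $\alpha=\varepsilon(1+\varepsilon)$, the conditional expectation of $w(s,s+1)$ is at most

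$$\frac1n\sum_{i=1}^ne^{\varepsilon-2\alpha i/n}\le\int_0^1e^{\varepsilon-2\alpha x}dx=e^{-\varepsilon^2}\frac{\sinh\alpha}{\alpha}\le e^{-\varepsilon^2+\alpha^2/6}\le1-\frac{\varepsilon^2}4 .$$

By (2), the conditional expectation of $\sum_{s'\ge s+2}w(s,s')$ is at most

$$\sum_{d=2}^Mp_d\,e^{\varepsilon g(d)}\sum_{m\ge1}e^{-2\varepsilon^2m/n}\le O(n^{-2})\,\frac n{2\varepsilon^2}=O(n^{-3/5})\le\frac{\varepsilon^2}4 .$$

Hence $\sum_{s'>s}w(s,s')$ has conditional expectation at most 1. Define

$$Z=\sum_{l=0}^M\ \sum_{0\le s_0<\dots<s_l\le M}\ \prod_{i=1}^lw(s_{i-1},s_i).$$

The factor $w(s,s')$ is determined by $X^0,\dots,X^{s'}$. Summing successively over $s_l,s_{l-1},\dots,s_1$, we see that the terms with given $l$ and $s_0$ have total expectation at most 1. So $\mathbf EZ\le(M+1)^2$ for the simple random walk.

For the avoiding walk, Lemma 5 and $\delta L=O(nN^{0.3})$ give

$$\mathbf EZ\le(1-2\delta)^{-L}(M+1)^2\le\exp(N^{1/3}).$$

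By Markov's inequality, $G=\{Z\le\exp(2N^{1/3})\}$ has the required probability.

Now let $s<s'$ be consecutive record times of $Q_t$. All entries before $X^{s'}$ have $f_t\ge-s$, so $f_t=f_s$ on them by Lemma 1. Therefore $Q_t$ and $Q_s$ coincide up to and including $X^{s'}$, with the same local entries. The stretches between consecutive records are disjoint. Hence the term of $Z$ given by the record times of $R$ is at least

$$\exp\Big(\varepsilon\sum_{i=1}^lg(s_i-s_{i-1})-\frac{2\varepsilon}n\big(u(R)+\varepsilon|R|\big)\Big).$$

On $G$ this implies (6), since $2N^{1/3}/\varepsilon\le N^{3/8}$. ∎

We next compare the runs of the algorithm on $f_\tau,f_{2\tau},\dots,f_{L\tau}$. Fix an integer cutoff $J$ with $1\le J\le n\sqrt N$.

DEFINITION 6. For $1\le b\le L$, let $R_b$ be the initial segment of $Q_{b\tau}$ that ends with its first entry in $W_b$ or with its $J$th entry, whichever comes first. Let $k_b$ be the number of remote entries of $R_b$, and put

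$$\kappa_b=k_b+\sqrt N,\qquad \eta_b=(1+\varepsilon)\tau\kappa_b/N.$$

The index $b$ is *good* if $R_b$ meets $W_b$, the point $X^{b\tau}$ is safe for $R_b$, and $b\le L-L_0$. Otherwise it is *bad*. All these data are determined by $\mathcal H_b$.

DEFINITION 7. For $b<c\le L$, write $b\prec c$ if $b$ is good and none of $W_{b+1},\dots,W_c$ meets $R_b$. Put

$$r_c=|\{b:b\prec c\}|,\qquad D_b=|\{c:b\prec c\}|.$$

**Lemma 7.** *Let $b\prec c$. Then $\eta_b\le\eta_c$, and for $a<b$ the relations $a\prec b$ and $a\prec c$ are equivalent. Moreover, on the event $G$ every $c$ satisfies*

$$\kappa_c+\frac{n\tau}2r_c\le(1+\varepsilon)|R_c|+2\sqrt N. \tag{7}$$

*Proof.* If $b\prec c$, then $f_{b\tau}=f_{c\tau}$ on $R_b$, and $R_b$ does not meet $W_c$. Thus $R_b$ is an initial segment of $R_c$, with the same values and the same local entries. This gives $\eta_b\le\eta_c$. For $a<b$, the relation $a\prec c$ plainly implies $a\prec b$. Conversely, $a\prec b$ gives $R_a\subset R_b$, and so $a\prec c$.

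The last entry of $R_b$ is its only entry in $W_b$. By Lemma 1 it is a record with time in $((b-1)\tau,b\tau]$, and it is also a record of $R_c$. Suppose that $r_c>0$, and let $s_0<\dots<s_l$ be the record times of $R_c$. The real intervals $(s_i-\tau,s_i+\tau)$ cover the $r_c$ disjoint intervals $((b-1)\tau,b\tau]$ with $b\prec c$. Comparing lengths, we get

$$\tau r_c\le2\tau+\sum_{i=1}^lg(s_i-s_{i-1}).$$

By (6), on $G$ we have $n\tau r_c/2\le u(R_c)+\varepsilon|R_c|+\sqrt N$. This also holds when $r_c=0$. Adding $\kappa_c$ and using $k_c+u(R_c)=|R_c|$ gives (7). ∎

**Lemma 8.** *If $b$ is good, then $\mathbf E(D_b\mid\mathcal H_b)\ge1/\eta_b$.*

*Proof.* Condition on $\mathcal H_b$. For $0\le j\le L_0$, let $\sigma_j$ be the probability that none of $W_{b+1},\dots,W_{b+j}$ meets $R_b$. Then

$$\mathbf E(D_b\mid\mathcal H_b)\ge S:=\sigma_1+\dots+\sigma_{L_0}.$$

We have $\sigma_0=1$. Since $X^{b\tau}$ is safe for $R_b$, Lemma 5 gives $\sigma_1\ge1-2\delta$.

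The local entries of $R_b$ lie in $F_b$. By (4), a block $W_{b+j}$ with $j\ge2$ can therefore meet $R_b$ only in its $k_b$ remote entries. Put $h=(1+2/n)\tau k_b/N$. Applying (5) conditionally on $\mathcal H_{b+j-2}$, we obtain

$$\sigma_{j-1}-\sigma_j\le h\sigma_{j-2},\qquad 2\le j\le L_0.$$

Summation gives $\sigma_1-\sigma_{L_0}\le h(1+S)$. Also $\sigma_{L_0}\le S/L_0$ by monotonicity, and $h\le\delta$ because $k_b\le n\sqrt N$. Hence $S(h+1/L_0)\ge1-3\delta$. It remains to note that

$$h+1/L_0\le(1+2/n)\tau\kappa_b/N\le(1-3\delta)\eta_b. \qquad ∎$$

DEFINITION 8. The *test function* is $f_{c\tau}$, where the walk is the avoiding walk and $c$ is uniform on $\{1,\dots,L\}$ and independent of it. We denote by $\theta_c$ the position of its minimum point $X^{c\tau}$ in $Q_{c\tau}$.

The distribution of the test function depends neither on the algorithm nor on $J$.

**Lemma 9.** *We have $|R_c|\le\theta_c$ and $\Pr\{c\text{ is bad}\}\le\Pr\{\theta_c>J\}+2/n$.*

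*Proof.* Since $X^{c\tau}\in W_c$, we have $|R_c|\le\theta_c$, and $R_c$ meets $W_c$ whenever $\theta_c\le J$.

Fix $b$. The functions $f_{b\tau}$ and $f_{(b-1)\tau}$ differ only on $W_b$, so $R_b$ is also an initial segment of $Q_{(b-1)\tau}$. It is thus contained in the set $A$ of the first $J$ entries of $Q_{(b-1)\tau}$, which is determined by $\mathcal H_{b-1}$. By Lemmas 4 and 5, with probability at least $1-2\delta$ the point $X^{b\tau}$ is safe for $A$, and hence for $R_b$. Finally, $\Pr\{c>L-L_0\}=1/n$ and $2\delta\le1/n$. ∎

## 3. Algorithms and Their Efficiency

We begin with the procedure to which (1) refers. Computed values are stored, so that each point is counted once, as in the derivation of (1).

**Algorithm 1** (Antamoshkin and Semenkin, 1998).

1. Choose $X$ uniformly at random and evaluate $f(X)$.
2. Evaluate the unknown values on $O_1(X)$. If no neighbour is better than $X$, return $X$.
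3. Replace $X$ by a best neighbour, breaking ties by any rule, and go to 2.

**Theorem 1.** *For every $n$ and every $f\in\mathcal U_n$, Algorithm 1 makes at most $2^{n-1}+n$ evaluations on average. For all sufficiently large $n$ there is an injective $f\in\mathcal U_n$ on which it makes at least $(1-O(n^{-1/2}))2^{n-1}$ evaluations on average.*

*Proof.* Fix the tie-breaking choices. Let $A(X)$ be the set of points evaluated from the initial point $X$, and put $\varphi(X)=\min_{Y\in U(X)}f(Y)$. If $X=Y^0,Y^1,\dots$ is the trajectory, then $A(X)=\bigcup_iU(Y^i)$. A point $Y\in A(X)\setminus U(X)$ lies in $U(Y^i)$ for some $i\ge1$, whence

$$\varphi(Y)\le f(Y^i)\le f(Y^1)=\varphi(X).$$

Equality requires $i=1$, which leaves at most $n-1$ possibilities for $Y$.

Call a pair of distinct points $X,Y$ *mutual* if $Y\in A(X)$ and $X\in A(Y)$. A mutual pair of non-neighbours satisfies $\varphi(X)=\varphi(Y)$. So each point belongs to at most $n+(n-1)$ mutual pairs, and

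$$\sum_X|A(X)|\le N+\binom N2+\frac{(2n-1)N}2=N\Big(\frac N2+n\Big).$$

For the lower bound, translate the path of Lemma 2 so that $X^0=0$, and take $f=f_l$. Put $V=\bigcup_iU(X^i)$. For $X\in V$, let $i(X)$ be the largest $i$ with $X\in U(X^i)$. The path is induced, so the trajectory from $X$ passes through all of $X^{i(X)},\dots,X^l$. Hence $A(X)$ contains every $Y\in V$ with $i(Y)\ge i(X)$. It follows that

$$\frac1N\sum_X|A(X)|\ge\frac{|V|^2}{2N}\ge(1-O(n^{-1/2}))\frac N2. \qquad ∎$$

REMARK 2. The bound $2^{n-1}+n$ is smaller than (1) for every $n\ge5$. For $n=5$ the two values are $21$ and $21\frac1{16}$. For $n\ge6$ use $2^{n-1}\ge(n^2+5n-2)/2$.

A gain of more than a factor of about two thus requires a different algorithm. We choose the initial point by sampling, following Aldous (1983), and move by first improvement (see Papadimitriou and Steiglitz, 1982).

**Algorithm 2** (with an integer parameter $k\ge1$).

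1. Evaluate $k$ independent uniformly random points, and let $X$ be a best one.
2. Evaluate the neighbours of $X$ in uniformly random order until a point $Y$ with $f(Y)<f(X)$ appears. Omit the neighbour from which $X$ was reached, if there is one.
3. If no such $Y$ exists, return $X$. Otherwise replace $X$ by $Y$ and go to 2.

By Remark 1, this algorithm returns $X^*$ for every $f\in\mathcal U_n$.

**Theorem 2.** *For every $n$ and every $f\in\mathcal U_n$, Algorithm 2 with $k=\lfloor\sqrt{n2^{n-1}}\rfloor$ makes at most $\sqrt{n2^{n+1}}+n$ evaluations on average.*

*Proof.* Let $\nu$ be the number of moves. If $\nu\ge s$, then the sample misses the first $s$ points of a fixed ordering of the cube by value. Hence, for any $k$,

$$\Pr\{\nu\ge s\}\le(1-s/N)^k\quad(1\le s\le N),\qquad \mathbf E\nu\le\frac N{k+1}. \tag{8}$$

Suppose that the current point is not $X^*$. Given the past, step 2 then has expected cost at most $n/2$, because it scans $n-1$ points in random order and at least one of them is better. For the first execution the bound is $(n+1)/2$. The last execution costs $n-1$, or $n$ if it is also the first. The expected total is therefore at most

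$$k+\frac{nN}{2(k+1)}+n\le\sqrt{2nN}+n. \qquad ∎$$

The main theorem shows that no method has a smaller leading term. The method may use the numerical values of $f$, may evaluate arbitrary points, and need not recognize the minimum when it meets it.

**Theorem 3.** *Let $n$ be sufficiently large. For every randomized algorithm there is an injective $f\in\mathcal U_n$ on which the expected number of evaluations, up to and including the first evaluation at $X^*$, is at least*

$$(1-2n^{-1/5})\sqrt{n2^{n+1}}.$$

*Proof.* By averaging over the random choices of the algorithm (Yao, 1977), it suffices to prove $\mathbf E\theta_c\ge(1-2\varepsilon)\sqrt{2nN}$ for every deterministic algorithm applied to the test function. We may assume that $\mathbf E\theta_c\le\sqrt{2nN}$. Take $J=\lfloor n\sqrt N\rfloor$. By Markov's inequality and Lemma 9, $c$ is good with probability $1-O(n^{-1/2})$.

Both $\sum_br_b$ and $\sum_bD_b$ count the pairs in the relation $\prec$. Since $c$ is uniform, Lemma 8 gives

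$$\mathbf Er_c=\mathbf ED_c\ge\mathbf E\big(\mathbf 1_{\{c\text{ good}\}}/\eta_c\big).$$

Take expectations in (7). Its left side is always at most $N$, so the complement of $G$ contributes less than $\sqrt N$. Using $|R_c|\le\theta_c$ and the inequality of arithmetic and geometric means, we obtain

$$(1+\varepsilon)\mathbf E\theta_c+3\sqrt N\ \ge\ \mathbf E\Big[\mathbf 1_{\{c\text{ good}\}}\Big(\kappa_c+\frac{nN}{2(1+\varepsilon)\kappa_c}\Big)\Big]\ \ge\ \Pr\{c\text{ is good}\}\sqrt{\frac{2nN}{1+\varepsilon}}.$$

Therefore

$$\mathbf E\theta_c\ge\big((1+\varepsilon)^{-3/2}-O(n^{-1/2})\big)\sqrt{2nN}\ge(1-2\varepsilon)\sqrt{2nN}. \qquad ∎$$

COROLLARY 1. The least worst-case expected number of evaluations with which a randomized algorithm locates the minimum on $\mathcal U_n$ is $(1+O(n^{-1/5}))\sqrt{n2^{n+1}}$.

*Proof.* Combine Theorems 2 and 3. An algorithm that names $X^*$ without evaluating it can evaluate it at an extra cost of one. ∎

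We turn to a fixed budget. Consider randomized algorithms that make at most $T$ evaluations and then name a point. Let

$$\rho_n(T)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal U_n}\Pr\{\text{the named point is not }X^*\}.$$

**Theorem 4.** *Uniformly over integers $T\ge0$,*

$$\rho_n(T)=\exp\Big(-\frac{T^2}{n2^{n+1}}\Big)+O(n^{-1/5}).$$

*Proof.* Put $x=T/\sqrt{nN}$, so that the main term is $e^{-x^2/2}$. We may assume that $n$ is large.

*Upper bound.* If $T\le\sqrt N$, then $e^{-x^2/2}\ge1-1/n$ and there is nothing to prove. Otherwise run Algorithm 2 with $k=\lceil T/2\rceil$, and interrupt it after $T$ evaluations. Put $s=\lfloor(1-\varepsilon)T/n\rfloor$. By (8),

$$\Pr\{\nu>s\}\le e^{-(s+1)k/N}\le e^{-(1-\varepsilon)x^2/2}\le e^{-x^2/2}+O(\varepsilon).$$

For $i\le s$, let $\xi_i\in[0,n]$ be the cost of the $i$th move, or zero if there is no such move. The conditional means of the $\xi_i$, each given the past, sum to at most $(sn+1)/2$. The deviation of $\sum\xi_i$ from this sum is a sum of martingale differences, so its variance is at most $sn^2\le nT$. By Chebyshev's inequality, the deviation exceeds $\varepsilon T/4$ with probability at most $16n/(\varepsilon^2T)\le\varepsilon$. If this does not happen and $\nu\le s$, the algorithm finishes within

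$$\frac{T+1}2+\frac{(1-\varepsilon)T+1}2+\frac{\varepsilon T}4+n\le T$$

evaluations.

*Lower bound.* If $T+1>n\sqrt N$, then $e^{-x^2/2}=O(\varepsilon)$ and again there is nothing to prove. Otherwise take $J=T+1$. As in Theorem 3, it suffices to consider a deterministic algorithm on the test function. Let it also evaluate the point that it names. Its error probability is then at least $\Pr\{\theta_c>J\}$.

Define

$$\Pi_b=\prod_{a\prec b}(1+\eta_a),$$

which is determined by $\mathcal H_b$. Let $a_1<\dots<a_r$ be all the indices $a\prec b$. Lemma 7 gives $\Pi_{a_i}=\prod_{j<i}(1+\eta_{a_j})$, so the product telescopes:

$$\Pi_b=1+\sum_{a\prec b}\eta_a\Pi_a.$$

Averaging over $b$, interchanging the sums and applying Lemma 8, we get

$$\mathbf E\Pi_c=1+\mathbf E(\eta_c\Pi_cD_c)\ge1+\mathbf E\big(\Pi_c\mathbf 1_{\{c\text{ good}\}}\big).$$

In other words,

$$\mathbf E\big(\Pi_c\mathbf 1_{\{c\text{ bad}\}}\big)\ge1. \tag{9}$$

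By Lemma 7, $\ln\Pi_c\le r_c\eta_c$. This is always at most $L\eta_c=O(n^2\tau)\le n^4$, so the complement of $G$ contributes at most $\exp(n^4-N^{1/3})\le1/n$ to (9). On $G$, inequality (7) yields

$$r_c\eta_c=\frac{2(1+\varepsilon)}{nN}\,\kappa_c\cdot\frac{n\tau r_c}2\le\frac{1+\varepsilon}{2nN}\Big(\kappa_c+\frac{n\tau r_c}2\Big)^2\le\Lambda,$$

where

$$\Lambda=\frac{1+\varepsilon}{2nN}\big((1+\varepsilon)(T+1)+2\sqrt N\big)^2=\frac{x^2}2+O\big(\varepsilon(1+x^2)\big).$$

Hence (9) gives $\Pr\{c\text{ is bad}\}\ge(1-1/n)e^{-\Lambda}$. Since $e^{-y}\ge1-y$ and $(1+x^2)e^{-x^2/2}$ is bounded, we have $e^{-\Lambda}\ge e^{-x^2/2}-O(\varepsilon)$. Lemma 9 now gives $\Pr\{\theta_c>J\}\ge e^{-x^2/2}-O(\varepsilon)$. ∎

COROLLARY 2. For fixed $0<\gamma<1$, the least budget that permits error probability at most $\gamma$ on all of $\mathcal U_n$ is

$$(1+o(1))\sqrt{n2^{n+1}\ln(1/\gamma)}.$$

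*Proof.* This follows from Theorem 4, because $e^{-x^2/2}$ is continuous and strictly decreasing for $x\ge0$. ∎

REMARK 3. On an arbitrary function, Algorithm 2 returns a point with no strictly better neighbour, and both analyses of its cost remain valid. On the test functions the only such point is $X^*$. Thus Theorem 4 and both corollaries also hold for finding a non-strict local minimum of an arbitrary function on $B_2^n$. This is the problem for which Zhang (2009) obtained the order $\Theta(\sqrt{n2^n})$.

## 4. Concluding Remarks

On the worst unimodal different-valued functions, steepest descent from a random point examines asymptotically half of the cube on average. The optimal expected cost is asymptotic to $\sqrt{n2^{n+1}}$. It is attained by spending about half of that number on a uniform sample and then descending by random first improvement. This procedure only compares values, whereas the lower bounds allow any use of them. Numerical values therefore give no advantage in the leading term.

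The restriction to different-valued functions matters. If constancy sets are unrestricted, a function may be constant except at one hidden point, and finding that point takes $\Omega(2^n)$ evaluations. Our lower bounds are asymptotic, and we have not tried to optimize the error term $O(n^{-1/5})$. The second-order terms in Theorem 1 and Corollary 1 remain undetermined.

## References

Aaronson, S. (2006). Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, **35**(4), 804–824.

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, **11**(2), 403–413.

Antamoshkin, A., and E. Semenkin (1998). Local search efficiency when optimizing unimodal pseudoboolean functions. *Informatica*, **9**(3), 279–296.

Brânzei, S., I. Panageas and D. Paparas (2026). The query complexity of local search in rounds on general graphs. arXiv:2601.13266.

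Droste, S., T. Jansen and I. Wegener (2006). Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, **39**(4), 525–544.

Evdokimov, A.A. (2014). Circuit codes and the snake-in-the-box problem. *Uchenye Zapiski Kazanskogo Universiteta, Ser. Fiz.-Mat. Nauki*, **156**(3), 55–65 (in Russian).

Glagolev, V.V., and A.A. Evdokimov (1970). The minimal coloring of a certain infinite graph. *Diskretnyi Analiz*, **17**, 9–17 (in Russian).

Llewellyn, D.C., C. Tovey and M. Trick (1989). Local optimization on graphs. *Discrete Applied Mathematics*, **23**(2), 157–178.

Papadimitriou, C.H., and K. Steiglitz (1982). *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, Englewood Cliffs, NJ.

Taylor, T. (2026). Constructing longer snakes and improved asymptotic bounds in hypercubes. arXiv:2609.27483.

Yao, A.C. (1977). Probabilistic computations: toward a unified measure of complexity. In *Proc. 18th Annual Symposium on Foundations of Computer Science*, pp. 222–227.

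Zhang, S. (2009). Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, **39**(3), 948–977. Preliminary version: arXiv:quant-ph/0603034.
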